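\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bh}{\mathbf h}\newcommand{\bn}{\mathbf n}\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}\newcommand{\br}{\mathbf r}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\bx}{\mathbf x}\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}\newcommand{\bW}{\mathbf W}\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}\newcommand{\bD}{\mathbf D}
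\newcommand{\Gd}{\mathbb G_{\mathrm{div}}}\newcommand{\Vd}{\mathbb V_{\mathrm{div}}}
\newcommand{\PP}{\mathrm P}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}\newcommand{\cS}{\mathcal S}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Exact boundary controllability of the CHNS equations]{Global exact boundary controllability to generic trajectories for the planar Cahn--Hilliard--Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Cahn--Hilliard--Navier--Stokes (CHNS) system with a polynomial potential in a smooth bounded planar domain. The only control is the velocity on an arbitrarily small open part of the boundary. The rest of the boundary is a no-slip wall, and the concentration and the chemical potential keep their homogeneous Neumann conditions everywhere. We prove that, in any positive time, a smooth control drives any finite energy state with nonconstant concentration exactly onto any uncontrolled trajectory whose concentration is, at some instant, not locally constant on the control region. The two states need not be close or have the same mass. Constant concentrations can be neither left nor reached. The main step is to show that thin travelling waves of blowing and suction, through their quadratic interaction with the concentration, act as two boundary controls for the Cahn--Hilliard equation.
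\end{abstract}

\maketitle

\section{Introduction}
The composition of a mixture of two fluids is difficult to influence directly, whereas blowing and suction through a piece of the wall are easy to apply. It is therefore natural to ask how much of the phase separation process can be dictated by the boundary velocity. Bag, Biswas and Dharmatti \cite{BBD} studied this as an optimization problem for the CHNS system, in which the state is to be brought as near as possible to a target. In this paper we show that a large class of targets can be reached exactly. In what follows $T>0$, $\Omega\subset\R^2$ is a bounded connected open set with $C^\infty$ boundary $\Gamma$, and $\Gamma'$ is a nonempty open subset of $\Gamma$. We write
\[
Q=\Omega\times(0,T),\qquad \Sigma=\Gamma\times(0,T),\qquad \Gamma_0=\Gamma\setminus\Gamma'.
\]

The controlled system is
\begin{equation}\label{chns}
\left\{
\begin{aligned}
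\varphi_t+\bu\cdot\nabla\varphi&=\Delta\mu,\qquad \mu=-\Delta\varphi+F'(\varphi),&&\text{in }Q,\\
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi&=\mu\nabla\varphi,\qquad \dv\bu=0,&&\text{in }Q,\\
\partial_\bn\varphi=\partial_\bn\mu&=0,\qquad \bu=\bh,&&\text{on }\Sigma,\\
\bu(0)=\bu_0,\quad \varphi(0)&=\varphi_0,&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
The unknowns are the velocity $\bu$, the pressure $\pi$, the relative concentration $\varphi$ and the chemical potential $\mu$, and $\nu>0$ is the viscosity \cite{GPV}. The potential $F$ is a polynomial as in Assumption \ref{assF}, for instance $F(s)=(s^2-1)^2$. The control belongs to
\[
\cU=\Big\{\bh\in C_c^\infty(\Gamma'\times(0,T);\R^2):\ \int_\Gamma\bh(t)\cdot\bn=0\text{ for all }t\Big\}.
\]
A solution with $\bh=0$ is called a \emph{free trajectory}.

For the well-posedness of \eqref{chns} we refer to \cite{Boyer,GG} when $\bh=0$, and to \cite{BBD0} for nonzero boundary velocities. Optimal boundary controls were studied in \cite{HW} for a time-discrete model, and in \cite{BBD} for \eqref{chns} itself. These works give existence and optimality conditions, but do not determine which states can be reached.

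The controllability results that we know of for such models use a control in the concentration equation. Global controllability of the Cahn--Hilliard equation on a torus is studied in \cite{HMT}, and approximate controllability of the three-dimensional CHNS system by a scalar forcing in \cite{HMW}. Local controllability of a one-dimensional model is proved in \cite{BDMM}. In \cite{Back}, a linearized channel flow is stabilized by acting on the boundary values of both the velocity and the phase field. For a single fluid, J.-L. Lions' problem of global controllability with a no-slip wall was recently solved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}; see also \cite{HLZZ}. These three papers are the closest to ours.

The new difficulty in \eqref{chns} is that a fourth order parabolic equation receives no control at all. Boundary control of parabolic systems with fewer controls than equations is delicate even in the linear case \cite{ABGT}. In terms of a stream function, the adjoint of the linearization of \eqref{chns} has eight Cauchy data on $\Gamma'$, of which the boundary conditions and the observation supply only six. Thus Carleman estimates do not directly give even a local result. We obtain the two missing controls from the nonlinearity.

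\medskip
\noindent\textbf{Problem description:}
Given an initial state and a free trajectory $(\bar\bu,\bar\varphi)$, we look for $\bh\in\cU$ such that
\[
\bu(T)=\bar\bu(T),\qquad \varphi(T)=\bar\varphi(T).
\]
We assume that the target satisfies
\begin{equation}\label{N}
\text{for some }t_*\in[0,T],\text{ the trace of }\bar\varphi(t_*)\text{ is not locally constant on }\Gamma'.
\end{equation}
This holds for an open dense set of initial values of the target. Our results are the following.
\begin{enumerate}
\item \emph{Global exact controllability.} If $\varphi_0$ is not constant and \eqref{N} holds, the problem has a solution for every $T>0$ and all data of finite energy. [See Theorem \ref{main}]
\item \emph{Local exact controllability with small controls.} Under \eqref{N}, the control is small in any prescribed $C^k$ norm if the initial state is close enough to that of the target. [See Theorem \ref{local}]
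\item As an intermediate step, any regular state with nonconstant concentration can be steered arbitrarily near any state, arbitrarily fast. [See Theorem \ref{approx}]
\end{enumerate}
The hypothesis on $\varphi_0$ is necessary, and \eqref{N} cannot simply be omitted (Remark \ref{sharp}). We leave open exact controllability to nonconstant targets that violate \eqref{N}, such as radial solutions in a disc. Singular potentials and three dimensions are not treated.

Several ideas come from earlier work. Replacing a fictitious control by travelling waves, and removing the error by a superlinear iteration, is the method used for missing velocity components in \cite{LLWZ,HLZZ}. The paper \cite{HLZZ} also separates two depth moments by two scales. For power series methods in general, see \cite{Coron}. The generation of transport as a Stokes drift is used for one fluid in \cite{HLZ}, a low frequency correction of the energy in \cite{LLWZ}, and Runge's theorem in Lagrangian control in \cite{GH}. What we add is the boundary layer mechanism that controls the concentration, an observability estimate for the coupled system, and an averaging argument that needs no wall layer. We also prove a stability estimate for inflow under Neumann conditions, and use the failure of the maximum principle to enlarge the range of $\varphi$.

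The paper is organized as follows. Section 2 contains the functional setting and the well-posedness results. In Section 3 we control the linearized system using all of its boundary data. In Section 4 we remove the controls on the concentration and prove the local theorem. Section 5 shows that boundary oscillations can imitate a drift inside the domain. In Section 6 we use such drifts to prove the global theorem.

\section{Preliminary}
\subsection{Functional Setup}
We denote by $\|\cdot\|$ and $(\cdot,\cdot)$ the norm and the scalar product of $L^2$, and we set
\[
\Gd=\{\bu\in L^2(\Omega;\R^2):\dv\bu=0,\ \bu\cdot\bn|_\Gamma=0\},\qquad \Vd=\Gd\cap H^1_0(\Omega;\R^2).
\]
We write $\ba^\perp=(-a_2,a_1)$, $\nabla^\perp=(-\partial_2,\partial_1)$, $\curl\bu=\nabla^\perp\cdot\bu$ and $\{f,g\}=\nabla^\perp f\cdot\nabla g$. Every element of $\Gd$ has the form $\nabla^\perp\sigma$, where $\sigma\in H^1$ is constant on each component of $\Gamma$. Near $\Gamma$ we use the arclength $x$ and the signed distance $d$, positive in $\Omega$, oriented so that $\{f,g\}=(1+O(d))(f_xg_d-f_dg_x)$. For time dependent functions, $C^k$ norms include time derivatives. The boundary conditions on $\varphi$ in \eqref{chns} are equivalent to $\partial_\bn\varphi=\partial_\bn\Delta\varphi=0$. We call these \emph{the Neumann conditions}.

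\begin{assumption}\label{assF}
Throughout the paper, $F$ is a real polynomial of even degree at least four, with positive leading coefficient. Adding a constant, we take $F\ge1$.
\end{assumption}

\subsection{Linear and Nonlinear Operators}
Let $\PP$ be the orthogonal projection onto $\Gd$, let $\mathbf A$ be the Stokes operator, and let $\Lambda=I-\Delta$ with the Neumann condition. The operator $\cA=\operatorname{diag}(\nu\mathbf A,\Lambda^2)$ is positive and self-adjoint on the energy space
\[
\cH=\Gd\times H^1(\Omega),
\]
whose scalar product is denoted by $\langle\cdot,\cdot\rangle$. Let $\|\cdot\|_\alpha$ be the norm of $D(\cA^\alpha)=D(\mathbf A^\alpha)\times D(\Lambda^{1/2+2\alpha})$. We put $\cV=D(\cA^{1/2})$, so that $\cV'=\Vd'\times(H^1)'$, and $\cX=C_t\cH\cap L^2_t\cV$.

We shall also need the system with a smooth \emph{drift} $\bW=\nabla^\perp\Psi$:
\begin{equation}\label{drift}
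\left\{
\begin{aligned}
&\varphi_t+(\bu+\bW)\cdot\nabla\varphi=\Delta\mu,\\
&\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+(\curl\bu)\bW^\perp+\nabla\pi=\mu\nabla\varphi.
\end{aligned}\right.
\end{equation}
The other conditions are those of \eqref{chns}, except that $\bh$ may now be any smooth field of zero flux on $\Gamma$. No boundary condition is imposed on $\bW$. The new force is the vortex force of Craik and Leibovich \cite{CL}. Modulo gradients, $\mu\nabla\varphi$ equals $-\Delta\varphi\nabla\varphi$, and also $-\dv(\nabla\varphi\otimes\nabla\varphi)$. For $\by=(\bu,\varphi)$ define
\begin{align*}
\cB(\bW)\by&=\big(\PP[(\curl\bu)\bW^\perp],\ \bW\cdot\nabla\varphi\big),\\
\cN(\by)&=\big(-\PP\dv(\bu\otimes\bu+\nabla\varphi\otimes\nabla\varphi),\ \Delta F'(\varphi)-\bu\cdot\nabla\varphi+\varphi-2\Delta\varphi\big).
\end{align*}
Suppose that $\by$ is a solution, and that $\tilde\by$ satisfies the same boundary conditions and solves the equations up to a residual $\mathcal R$. Then $\br=\by-\tilde\by$ satisfies
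\begin{equation}\label{diff}
\br_t+\cA\br+\cB(\bW)\br=\cN(\tilde\by+\br)-\cN(\tilde\by)-\mathcal R .
\end{equation}
For $\|\br\|_0\le1$, the Ladyzhenskaya and Sobolev inequalities give
\begin{equation}\label{nl}
\|\cN'(\tilde\by)\br\|_{-1/2}\le C\|\br\|_0,\qquad
\|\cN(\tilde\by+\br)-\cN(\tilde\by)-\cN'(\tilde\by)\br\|_{-1/2}\le C\|\br\|_0\|\br\|_{1/2},
\end{equation}
where $C$ depends on the norm of $\tilde\by$ in $L^\infty\times W^{1,\infty}$.

\begin{lemma}\label{lemB}
Let $a=1/16$, $\br\in\cV$ and $\cB=\cB(\bW)$. Then
\begin{gather}
\|\cB\br\|_0\le C\|\bW\|_{C^1}\|\br\|_{1/2},\qquad \|\cB\by\|_{-1/2}\le C\|\bW\|_{C^1}\|\by\|_{L^2\times H^1},\label{B1}\\
\|\cB\br\|_{-a}+\|(\cB+\cB^*)\br\|_{a}\le C\|\bW\|_{C^2}\|\br\|_{1/2-a}.\label{B2}
\end{gather}
On smooth pairs, $[\cB(\bX),\cB(\bV)]=\cB([\bX,\bV])$, where $[\bX,\bV]=(\bX\cdot\nabla)\bV-(\bV\cdot\nabla)\bX$.
\end{lemma}
\begin{proof}
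For $\bv\in\Vd$, integration by parts gives
\[
((\curl\bu)\bW^\perp,\bv)=-(\bu,\nabla^\perp(\bW^\perp\cdot\bv)),\qquad ((\curl\bv)\bW^\perp,\bv)=((\bv\cdot\nabla)\bW,\bv).
\]
The first identity yields \eqref{B1}, and the bound on $\|\cB\br\|_{-a}$ follows by interpolation. We have $D(\cA^a)=(\Gd\cap H^{1/8})\times H^{5/4}$ and $D(\cA^{1/2-a})\subset H^{7/8}\times H^{11/4}$. By the second identity, the velocity part of $\cB+\cB^*$ is $\PP(\nabla\bW+\nabla\bW^T)$, which is bounded on $H^{1/8}$. For the concentration,
\[
\|\bW\cdot\nabla\rho\|_{H^{5/4}}\le C\|\bW\|_{C^2}\|\rho\|_{H^{9/4}},\qquad
|(\bW\cdot\nabla\psi,\Lambda\rho)|\le C\|\bW\|_{C^2}\|\psi\|_{H^{3/4}}\|\rho\|_{H^{9/4}},
\]
because $\nabla$ maps $H^{3/4}$ into $(H^{1/4})'$. This proves \eqref{B2}. Finally, as in \cite{HLZ}, $(\curl\bu)\bW^\perp$ is, up to a gradient, the Lie derivative along $\bW$ of the one-form $\bu$. Lie derivatives preserve gradients, so their commutation rule passes to $\cB$.
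\end{proof}

\subsection{Well-Posedness and Continuous Dependence}
The next result is a routine variant of those in \cite{BBD0}. We recall the argument because the drift may cross the boundary.

\begin{theorem}\label{wp}
Let $\by_0\in\cH$, let $\Psi$ and $\bh$ be smooth with $\bh(0)=0$, and let $\bu_e(t)$ be the stationary Stokes lifting of $\bh(t)$. Then \eqref{drift} has a unique solution with $(\bu-\bu_e,\varphi)\in\cX$. It is smooth on $\overline\Omega\times(0,T]$ and depends continuously on $(\by_0,\Psi,\bh)\in\cH\times C^4\times C^4$.
\end{theorem}
\begin{proof}
For $q$ large, $\cN$ is a continuous polynomial map into $L^2_t\cV'$ for the norm
\[
\|\bu\|_{L^4(Q)}+\|\nabla\varphi\|_{L^4(Q)}+\|\varphi\|_{L^q(Q)}.
\]
This norm is dominated by that of $\cX$, and for a fixed function it is small on short intervals. With \eqref{B1}, a contraction argument gives local existence, uniqueness and continuous dependence. Smoothness follows by the usual parabolic bootstrap.

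For the global bound put $\bv=\bu-\bu_e$, $\mathbf U=\bu_e+\bW$ and $E=\frac12\|\bv\|^2+\frac12\|\nabla\varphi\|^2+\int_\Omega F(\varphi)$. Testing with $\bv$ and $\mu$ gives $E'+\nu\|\nabla\bv\|^2+\|\nabla\mu\|^2\le CE-(\mu\nabla\varphi,\mathbf U)$, and
\[
(\mu\nabla\varphi,\mathbf U)=\int_\Omega\nabla\mathbf U:\nabla\varphi\otimes\nabla\varphi+\int_\Gamma\big(\tfrac12|\nabla\varphi|^2+F(\varphi)\big)\mathbf U\cdot\bn .
\]
Since $|F'|^2\le CF\,(F''+C)$, the trace inequality bounds the last integral by
\[
CE+C\Big(\|\Delta\varphi\|^2+\int_\Omega F''(\varphi)|\nabla\varphi|^2\Big)=CE+C(\nabla\mu,\nabla\varphi).
\]
Gronwall's lemma and elliptic regularity now give a bound in $\cX$ on $[0,T]$.
\end{proof}

For fixed $\by_0$, and for $\Psi,\bh$ compactly supported in time, we denote the final state by $\cS(\Psi,\bh)\in\cH$.

\begin{proposition}\label{stab}
In \eqref{diff}, let $\bW=0$ and let $\tilde\by$ be bounded by $R$ in $L^\infty\times W^{1,\infty}$ on $[t_0,t_1]\subset[0,T]$. There are $c,C>0$, independent of the interval, such that $\|\br\|_\cX\le C(\|\br(t_0)\|_0+\|\mathcal R\|_{L^2_t\cV'})$ whenever the bracket is at most $c$.
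\end{proposition}
\begin{proof}
Test \eqref{diff} with $\br$ and use \eqref{nl}. While $\|\br\|_0$ is small, the cubic term is absorbed by the dissipation. Gronwall's lemma and a continuity argument finish the proof.
\end{proof}

\section{Linearized System}
In this section and the next, $\bar\by=(\bar\bu,\bar\varphi)$ is a free trajectory, $I\subset(0,T)$ is a compact interval and $\gamma_0\subset\Gamma'$ is a closed arc. We work on subintervals of $I$, whose left end we relabel as $0$. Constants do not depend on the subinterval or on the parameter $\tau\in(0,1]$. The linearized system is
\begin{equation}\label{lin}
\left\{
\begin{aligned}
&\bw_t-\nu\Delta\bw+(\bar\bu\cdot\nabla)\bw+(\bw\cdot\nabla)\bar\bu+\Delta\psi\nabla\bar\varphi+\Delta\bar\varphi\nabla\psi+\nabla\pi=\mathbf f_1,\qquad\dv\bw=0,\\
&\psi_t+\Delta^2\psi-\Delta(F''(\bar\varphi)\psi)+\bar\bu\cdot\nabla\psi+\bw\cdot\nabla\bar\varphi=f_2 .
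\end{aligned}\right.
\end{equation}

Push $\Gamma$ outwards along an interior part of $\gamma_0$ to obtain a smooth domain $\cO\supset\Omega$. Choose discs $O_0\Subset O_1\Subset O_2\Subset\cO\setminus\overline\Omega$, and extend $\bar\by$ smoothly to $\overline\cO$. We consider \eqref{lin} in $\cO$, with $\bw=0$ and the Neumann conditions on $\partial\cO$. Its adjoint in $L^2\times L^2$, for $\bq=(\bp,\zeta)$, has the form
\begin{equation}\label{adj}
-\bp_t-\nu\Delta\bp-(\bar\bu\cdot\nabla)\bp+\nabla P=P_0\bq,\qquad\dv\bp=0,\qquad-\zeta_t+\Delta^2\zeta=P_2\bq,
\end{equation}
with $\bp=0$, $\partial_\bn\zeta=0$ and $\partial_\bn\Delta\zeta=P_1\bq$ on $\partial\cO$. Here $P_j$ is a spatial differential operator of order $j$ with smooth coefficients.

The bilinear form of this problem is smooth in time and satisfies G\aa rding's inequality in $H^1\times H^2$. Energy estimates for the time derivatives, followed by elliptic regularity for $\bp$ and $\zeta$ in turn, give the standard bounds
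\begin{equation}\label{smooth}
-\frac{d}{dt}\|\bq\|^2+c\|\bq\|_{H^1}^2\le C\|\bq\|^2,\qquad \|\bq\|_{C^k(\overline\cO\times[0,t])}\le C_kr^{-C_k}\|\bq(t+r)\|\quad(0<r\le 1).
\end{equation}
The forward problem has the analogous smoothing property, both in $\cO$ and in $\Omega$.

\subsection{Observability}
Following \cite{FI}, choose $\eta\in C^\infty(\overline\cO)$, positive in $\cO$ and zero on $\partial\cO$, with $\nabla\eta\ne0$ on $\overline\cO\setminus O_0$.

\begin{lemma}\label{carl}
There are $\lambda,s_1,C>0$ such that, with $\phi=e^{\lambda\eta}-1$,
\[
\sum_{j=0}^2s^{3/2-j}\|e^{s\phi}\nabla^jv\|\le C\|e^{s\phi}(\Delta+z)v\|
\]
for all $s\ge s_1$, all $v\in C_c^\infty(\cO\setminus\overline{O_0})$ and all $z\in\mathbb C$ with $|\re z|\le|\im z|$.
\end{lemma}
\begin{proof}
Put $w=e^{s\phi}v$ and $\xi=s\lambda e^{\lambda\eta}$. Then $e^{s\phi}(\Delta+z)v=Sw+Aw$, where
\[
S=\Delta+s^2|\nabla\phi|^2+\re z,\qquad A=-2s\nabla\phi\cdot\nabla-s\Delta\phi+i\im z.
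\]
The commutator $[S,A]$ does not depend on $z$. For $s$ large, with constants independent of $\lambda$,
\begin{align*}
2\re(Sw,Aw)&=\int\Big(4s\phi''(\nabla w,\nabla\bar w)+\big(4s^3\phi''(\nabla\phi,\nabla\phi)-s\Delta^2\phi\big)|w|^2\Big)\\
&\ge(c\lambda-C)\int\xi^3|w|^2-C\int\xi|\nabla w|^2 .
\end{align*}
From $\re(Sw,\xi w)$ and $\im(Aw,\xi w)$ we get
\begin{align*}
\int\xi|\nabla w|^2&\le C\int\xi^3|w|^2+|\re z|\int\xi|w|^2+\|Sw\|\|\xi w\|,\\
|\im z|\int\xi|w|^2&\le C\int\xi^2|w||\nabla w|+\|Aw\|\|\xi w\|.
\end{align*}
Combining these and fixing $\lambda$ large, we obtain
\[
\|Sw\|+\|Aw\|+s^{3/2}\|w\|+s^{1/2}\|\nabla w\|\le C\|Sw+Aw\|.
\]
The second derivatives are then bounded by means of $|z|\|w\|\le C\|Aw\|+Cs\|w\|_{H^1}$ and $\|\Delta w\|\le\|Sw\|+(Cs^2+|z|)\|w\|$.
\end{proof}

On $(0,\tau)$ we now put
\[
s(t)=s_0\,(t(\tau-t))^{-4},\qquad \varrho(t)=\exp\big(-10\,s(t)\max\phi\big).
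\]
For $s_0\ge1$ we have $s\ge s_0$ and $|s'|\le4s^{5/4}$.

\begin{proposition}\label{obs}
There are $s_0$ and $C$ such that all solutions of \eqref{adj} with final data in $L^2$ satisfy
\[
\|\varrho\,\bq\|_{L^2(\cO\times(0,\tau))}\le C\|\varrho^{3/4}\bq\|_{L^2(O_1\times(0,\tau))}.
\]
\end{proposition}
\begin{proof}
Write
\[
\|v\|_*=\|\varrho e^{s\phi}v\|_{L^2(\cO\times(0,\tau))},\qquad E_m=\|s^m\varrho\,\bq\|_{L^2(\cO\times(0,\tau))},\qquad \mathrm{Obs}=\|\varrho^{3/4}\bq\|_{L^2(O_1\times(0,\tau))}.
\]
All weighted norms below are finite by \eqref{smooth}, and the constants are independent of large $s_0$.

\emph{Step 1: interior estimates.} If $v(t)$ is compactly supported in $\cO\setminus\overline{O_0}$, then
\begin{equation}\label{parcarl}
\sum_{j\le2}\|s^{3/2-j}\nabla^jv\|_*\le C\|v_t+\nu\Delta v\|_*,\qquad
\sum_{j\le2}\|s^{3-j}\nabla^jv\|_*\le C\|v_t-\Delta^2v\|_* .
\end{equation}
Indeed, for constant $s$ and $v$ compactly supported in time, take the Fourier transform in $t$ and apply Lemma \ref{carl}. In the second case apply it twice, since $\Delta^2-i\varsigma=(\Delta+z)(\Delta-z)$ with $|\re z|=|\im z|$ for real $\varsigma$. For variable $s$, use a partition of unity in time on intervals of length comparable to $s^{-5/4}$. On each of them $s$ varies by $O(1)$. The resulting error $C\|s^{5/4}v\|_*$ is absorbed.

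\emph{Step 2: the coupled system.} Let $\chi=\chi_0(\bx)\theta(s(t)\eta(\bx))$, where $\chi_0=0$ near $\overline{O_0}$, $\chi_0=1$ outside $O_1$, $\theta=0$ on $[0,1]$ and $\theta=1$ on $[2,\infty)$. The vorticity $\omega=\curl\bp$ satisfies
\[
\Delta\bp=\nabla^\perp\omega,\qquad |\omega_t+\nu\Delta\omega|\le C(|\nabla\omega|+|\nabla\bq|+|\bq|).
\]
Put
\[
I_1=\|s^{1/2}\nabla(\chi\omega)\|_*+\sum_{j\le2}\|s^{2-j}\nabla^j(\chi\bp)\|_*,\qquad I_2=\sum_{j\le2}\|s^{3-j}\nabla^j(\chi\zeta)\|_* .
\]
Apply \eqref{parcarl} to $\chi\omega$ and $\chi\zeta$, and apply Lemma \ref{carl} to $s^{1/2}\chi\bp$ at each time. This gives
\[
I_1\le Cs_0^{-1/2}(I_1+I_2)+CR,\qquad I_2\le Cs_0^{-1}I_2+CI_1+CR,
\]
where $R$ bounds the terms containing derivatives of $\chi$. These terms are supported in $\{s\eta\le2\}$, where $e^{s\phi}\le C$, or in $\overline{O_1}$. We may therefore take, for a fixed $m_1$,
\[
R=\|s^{m_1}\varrho\,\bq\|_{L^2_tH^3(\cO)}+\|s^{m_1}\varrho^{9/10}\bq\|_{L^2_tH^3(O_1)} .
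\]
Hence $\|\chi\bq\|_*\le CR$. The weights vary by a bounded factor over a time $s^{-2}$. So \eqref{smooth} gives $\|s^{m_1}\varrho\,\bq\|_{L^2_tH^6}\le CE_{m_0}$ for a fixed $m_0$. Moreover,
\[
s^{m_1}\varrho^{9/10}\|\bq\|_{H^3(O_1)}\le C\big(\varrho\|\bq\|_{H^6}\big)^{1/2}\big(\varrho^{3/4}\|\bq\|_{L^2(O_1)}\big)^{1/2}.
\]
We conclude that
\begin{equation}\label{inner}
\|\chi\bq\|_*\le CE_{m_0}+C\,\mathrm{Obs}.
\end{equation}

\emph{Step 3: the boundary strip.} Let $m=m_0+1$. Multiplying the energy inequality in \eqref{smooth} by $s^{2m}\varrho^2$ and integrating, with $m$ replaced by $m-3/4$, gives $\|s^{m-3/4}\varrho\,\bq\|_{L^2_tH^1}\le CE_{m-1/8}$. For small $\ell$, integration across the strip $\{\eta<2\ell\}$ gives
\[
\|\bq\|\le C\ell\|\bq\|_{H^1}+C\|\bq\|_{L^2(\eta>\ell)}.
\]
Take $\ell=s^{-3/4}$. On $\{\eta>\ell\}\setminus O_1$ we have $\chi=1$ and $e^{s\phi}\ge e^{\lambda s^{1/4}}\ge cs^m$. With \eqref{inner}, this yields
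\[
E_m\le CE_{m-1/8}+C\|\chi\bq\|_*+C\,\mathrm{Obs}\le Cs_0^{-1/8}E_m+C\,\mathrm{Obs}.
\]
Taking $s_0$ large completes the proof.
\end{proof}

\subsection{Null controllability with three boundary controls}
\begin{theorem}\label{linear}
Let $[0,5\tau]\subset I$ and $\br_0\in\cH$. There is a solution $\bz=(\bw,\psi)$ of \eqref{lin} in $\Omega$, without source, such that $\bz(0)=\br_0$ and $\bz=0$ for $t\ge4\tau$. Its boundary data $\bw$, $\partial_\bn\psi$, $\partial_\bn\Delta\psi$ are supported in $\gamma_0\times[2\tau,4\tau]$, and for every $k$
\[
\|\bz\|_{C^k(\overline\Omega\times[\tau,5\tau])}\le C_ke^{C\tau^{-8}}\|\br_0\|_0 .
\]
\end{theorem}
\begin{proof}
We first control a datum $\mathbf Z_0$ in $\cO$ during $(0,\tau)$. Take $0\le\chi_1\in C_c^\infty(O_2)$ equal to $1$ on $O_1$, and complete the space of solutions of \eqref{adj} for the norm $(\iint\varrho^{3/2}\chi_1|\bq|^2)^{1/2}$. By Proposition \ref{obs} and \eqref{smooth}, the elements of the completion solve \eqref{adj} on $[0,\tau)$, and the functional $\bq\mapsto-(\mathbf Z_0,\bq(0))$ has norm at most $e^{C\tau^{-8}}\|\mathbf Z_0\|$. Let $\hat\bq$ represent it. By duality, the source $\mathbf f=\varrho^{3/2}\chi_1\hat\bq$ steers $\mathbf Z_0$ to zero. The same two estimates bound the derivatives of order $k$ of $\mathbf f$ by
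\[
C_ks^{C_k}\varrho^{1/2}e^{C\tau^{-8}}\|\mathbf Z_0\|.
\]
In particular $\mathbf f$ is smooth, and flat at both ends of the interval.

Now let $\bz^0$ solve \eqref{lin} in $\Omega$ from $\br_0$, with no source and homogeneous boundary conditions. Let $\theta(t)$ decrease from $1$ to $0$ within $(2\tau,3\tau)$. Solve \eqref{lin} in $\cO$ from zero, with a smooth extension of $-\theta'\bz^0$ as source, and steer this solution $\mathbf Z$ to zero during $(3\tau,4\tau)$ as above. Then $\bz=\theta\bz^0+\mathbf Z|_\Omega$ has the stated properties. The $C^k$ bounds follow from parabolic regularity, since the sources are smooth and vanish for $t\le2\tau$.
\end{proof}

\section{Local Exact Controllability}
Assume \eqref{N}. The trace of $\bar\varphi$ is continuous in time, and smooth for $t>0$. We can therefore choose $I$ and a closed arc $\gamma\subset\Gamma'$ such that
\[
\beta:=\partial_x\bar\varphi|_\Gamma\ne0\quad\text{on }\gamma\times I .
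\]
We take $\gamma_0$ in the interior of $\gamma$.

\subsection{Boundary controls generated by travelling waves}
\begin{proposition}\label{step}
For each $k\ge3$ there is $C_k$ with the following property. Let $[0,5\tau]\subset I$, and let $\br_0\in\cH$ satisfy $\|\br_0\|_0\le\exp(-C_k\tau^{-8})$. Then there is $\bh\in C^\infty(\Gamma\times\R)$ of zero flux, supported in $\gamma\times[\tau,5\tau]$, such that the solution of \eqref{chns} with $\by(0)=\bar\by(0)+\br_0$ satisfies
\[
\|\bh\|_{C^k}\le\|\br_0\|_0^{1/3},\qquad\|\by(5\tau)-\bar\by(5\tau)\|_0\le\|\br_0\|_0^{5/4}.
\]
\end{proposition}
\begin{proof}
We may assume $\br_0\neq0$. Put $\delta=\|\br_0\|_0^{19/20}$ and take $\bz$ from Theorem \ref{linear}. Given an integer $k'$, to be fixed in Step 4, we have $\|\bz\|_{C^{k'}}\le\delta$ on $[\tau,5\tau]$ if $C_k$ is large. Denote by $\delta g_1$ and $\delta g_3$ the boundary values of $\partial_\bn$ and $\partial_\bn\Delta$ of its concentration. We shall cancel them by a boundary layer of width $1/N$. The velocity of the layer has to meet no boundary condition, because its trace will be part of the control.

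For a perturbation $(\nabla^\perp\sigma,\psi)$ of $\bar\by$, the vorticity and concentration equations read $L(\sigma,\psi)=\mathcal Q(\sigma,\psi)$ up to terms of degree at least three, where
\begin{align*}
L_1&=(\partial_t-\nu\Delta+\bar\bu\cdot\nabla)\Delta\sigma+\{\sigma,\curl\bar\bu\}-\{\bar\varphi,\Delta\psi\}-\{\psi,\Delta\bar\varphi\},\\
L_2&=(\partial_t+\Delta^2+\bar\bu\cdot\nabla)\psi-\Delta(F''(\bar\varphi)\psi)+\{\sigma,\bar\varphi\},\\
\mathcal Q&=\big(\{\psi,\Delta\psi\}-\{\sigma,\Delta\sigma\},\ -\{\sigma,\psi\}+\tfrac12\Delta(F'''(\bar\varphi)\psi^2)\big).
\end{align*}

\emph{Step 1: formal waves.} Let $Y=Nd$, and let $\mathcal P$ be the span of the functions $Y^je^{-\kappa Y}$ with $\re\kappa>0$. A \emph{wave of type $(n,l)\in\mathbb Z^2$ and order $m$} is a formal series
\[
e^{i(nNx+lN^4t)}\sum_{j\ge0}N^{m-j}U_j(x,t,Y),
\]
where each $U_j$ is a finite combination of elements of $\mathcal P$ with coefficients smooth in $(x,t)$. Smooth functions act on waves through their Taylor series in $d=Y/N$. A space derivative raises the order by at most $1$. The time derivative raises it by $4$ if $l\ne0$, and preserves it if $l=0$. The leading parts of $L_1$ on $\sigma$ and of $L_2$ on $\psi$ are, respectively,
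\[
\begin{cases}ilN^6(\partial_Y^2-n^2),&l\ne0,\\-\nu N^4(\partial_Y^2-n^2)^2,&l=0,\end{cases}
\qquad\text{and}\qquad N^4\big(il+(\partial_Y^2-n^2)^2\big).
\]
The coupling terms raise the order by at most $3$.

These ordinary differential operators map $\mathcal P$ onto itself, and we fix linear right inverses. If $(n,l)\ne(0,0)$, the last operator has no imaginary characteristic root, and its kernel in $\mathcal P$ has dimension two. An element of the kernel with $U'(0)=U'''(0)=0$ vanishes, as one sees by even reflection and Fourier transform. So in this case $U'(0)$ and $U'''(0)$ can be prescribed.

It follows, by induction on the order, that for any right-hand side of order $m+4$ the system $L(\sigma,\psi)=\mathbf f$ has a solution of the same type and of order $m$, depending linearly on $\mathbf f$. Unless the type is $(0,0)$, we impose the Neumann conditions on $\psi$ to all orders.

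\emph{Step 2: the mean effect of a wave.} We use the four types $(n,\pm n^4)$ with $n=1,2$, indexed by $\iota$. Let $\vartheta$ be the phase of one of them, and let $A(x,t)$ be real. The profile $e^{-nY}$ is annihilated by the leading part of $L_1$. Since $\partial_d\bar\varphi=0$ on $\Gamma$, the leading part of $\{\sigma,\bar\varphi\}$ is $-\beta\sigma_d$. The same induction therefore gives a solution of $L(\sigma,\psi)=0$ with the Neumann conditions, linear in $A$, whose leading terms are
\[
\sigma=Ae^{i\vartheta}e^{-nY}+\cdots,\qquad\psi=-(nN)^{-3}\beta Ae^{i\vartheta}P_\pm(nY)+\cdots .
\]
Here $P_\pm\in\mathcal P$ is determined by
\[
(\pm i+(\partial_Y^2-1)^2)P_\pm=e^{-Y},\qquad P_\pm'(0)=P_\pm'''(0)=0,
\]
so that $P_-=\overline{P_+}$. The last three terms of $L_1$ have order at most $1$, and hence $L_1=0$ forces $\Delta\sigma$ to have order $-3$.

Let $(\sigma_1,\psi_1)$ be the real part of the sum of the four waves, with amplitudes $A_\iota$. By the orders just found, both components of $\mathcal Q(\sigma_1,\psi_1)$ are sums of waves of order $-1$. Step 1 provides a real solution of
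\[
L(\sigma_2,\psi_2)=\mathcal Q(\sigma_1,\psi_1)
\]
of order $-5$. Only the part $\psi_2^0$ of type $(0,0)$ can violate the Neumann conditions. It arises only from the interaction of each wave with its own conjugate.

For one wave, write $\sigma_x\psi_d-\sigma_d\psi_x=\partial_d(\sigma_x\psi)-\partial_x(\sigma_d\psi)$. On type $(0,0)$ the derivative $\partial_x$ does not raise the order. To leading order we thus have $\partial_d^4\psi_2^0=-\partial_d\mathcal J$, where
\[
\mathcal J=\mp\tfrac12(nN)^{-2}\beta A^2e^{-nY}\im P_+(nY)
\]
is the mean of $\partial_x\sigma_1\,\psi_1$. Hence $\partial_d^3\psi_2^0=-\mathcal J$, and $\partial_d\psi_2^0|_{d=0}$ is minus the first moment of $\mathcal J$ in $d$. Summing over the waves,
\begin{equation}\label{bdry}
\big(N^4\partial_d\psi_2^0,\ N^2\partial_d\Delta\psi_2^0\big)\big|_{d=0}
=\frac\beta2\sum_\iota A_\iota^2\,v_\iota+\sum_{j\ge1}N^{-j}\sum_\iota b_{\iota j}(A_\iota,A_\iota).
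\end{equation}
Here the $b_{\iota j}$ are real bilinear differential operators in $(x,t)$ with smooth coefficients, and
\[
v_\iota=\pm(n^{-4}c_1,\ n^{-2}c_0),\qquad c_0=\im P_+(0),\qquad c_1=\int_0^\infty Ye^{-Y}\im P_+(Y)\,dY.
\]

The even extension of $\im P_+$ has Fourier transform $-2m(\xi)$, where
\[
m(\xi)=\frac1{(1+\xi^2)\big(1+(1+\xi^2)^4\big)}.
\]
The transform of $|Y|e^{-|Y|}$ is $2\big(\xi/(1+\xi^2)\big)'$. Since $m$ is positive and decreasing in $|\xi|$,
\[
c_0=-\frac1\pi\int_\R m(\xi)\,d\xi<0,\qquad c_1=\frac1\pi\int_\R\frac{\xi\,m'(\xi)}{1+\xi^2}\,d\xi<0 .
\]
Therefore \emph{the four vectors $v_\iota$ span $\R^2$ and have sum zero}.

\emph{Step 3: choice of the amplitudes.} Let $(x',t')\in[-1,1]^2$ be affine coordinates on $\gamma\times[\tau,5\tau]$. Put $\varsigma=(1-x'^2)(1-t'^2)$ and $\chi=e^{-1/\varsigma}$. Let $\mathfrak A$ be the algebra of functions $\varsigma^{-j}f$, with $f$ smooth on the closed rectangle. The spaces $\chi\mathfrak A$ and $\chi^2\mathfrak A$ are stable under differentiation, and their elements extend smoothly by zero. Also $g_1,g_3\in\chi^2\mathfrak A$, since $\chi\ge c>0$ on their supports. We look for
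\[
A_\iota=\chi\Big(1+\sum_{j\ge1}N^{-j}a_{\iota j}\Big),\qquad a_{\iota j}\in\mathfrak A\text{ real},
\]
such that \eqref{bdry} equals $(N^{-1}g_1,N^{-3}g_3)$. At order zero this holds because $\sum v_\iota=0$. At order $-j$ it prescribes $\beta\chi^2\sum_\iota a_{\iota j}v_\iota$ to be a known element of $(\chi^2\mathfrak A)^2$. This can be solved by a fixed linear rule, because $\beta\ne0$ and the $v_\iota$ span $\R^2$. With $\epsilon^2=\delta N^5$ and $\partial_\bn=-\partial_d$, the pair
\[
\tilde\by=\bar\by+\bz+\epsilon(\nabla^\perp\sigma_1,\psi_1)+\epsilon^2(\nabla^\perp\sigma_2,\psi_2)
\]
now satisfies the Neumann conditions to all orders.

\emph{Step 4: truncation.} Define $N$ by $N^{4k+10}=\delta^{-1/18}$. Keep only the terms of order at least $-J$ in $\sigma_i,\psi_i$, and multiply them by a fixed cutoff in $d$.

The coefficients that remain are obtained by finitely many sums, products and derivatives from $\chi$, $1/\varsigma$, $1/\beta$, $g_i/\chi^2$ and fixed smooth functions. For $k'$ large, depending on $k$ and $J$, they are therefore bounded by $C\tau^{-C}$ together with all the derivatives that we use. By increasing $C_k$ we make every such constant smaller than $N$. It follows that the two layer terms of $\tilde\by$ have $C^k$ norms $O(\delta^{4/9})$ and $O(\delta^{8/9})$ respectively.

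By Taylor's formula and the exponential decay of the profiles, there is $C_0$ independent of $J$ such that
\[
\|L(\sigma_1,\psi_1)\|_{C^0}+\|L(\sigma_2,\psi_2)-\mathcal Q(\sigma_1,\psi_1)\|_{C^0}+\|(\partial_\bn\tilde\varphi,\partial_\bn\Delta\tilde\varphi)|_\Gamma\|_{C^6}\le N^{C_0-J}.
\]
We fix $J$ so that $N^{C_0-J}\le\delta^2$, then $k'$, and finally $C_k$. The remaining boundary defect is removed by adding to $\tilde\varphi$ a cut-off function $d\,e_1(x,t)+d^3e_3(x,t)$ of size $O(\delta^2)$ in $C^4$.

To pass from vorticity to velocity, note that $\|\PP\mathbf G\|\le C\|\curl\mathbf G\|$ for every smooth field $\mathbf G$ supported near $\gamma$. Indeed, $(\mathbf G,\nabla^\perp\sigma)=-(\curl\mathbf G,\sigma)$ for $\nabla^\perp\sigma\in\Gd$, if $\sigma$ is normalized to vanish on the component of $\Gamma$ containing $\gamma$. Every term of the residual not yet accounted for is a product of size at most $C\delta^{4/9}\delta^{8/9}$ or $C(\delta^{4/9})^3$. So $\tilde\by$ solves \eqref{chns} on $[\tau,5\tau]$ up to $O(\delta^{4/3})$ in $L^2_t\cV'$.

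Let $\bh=\tilde\bu|_\Gamma$. It has zero flux and the required support, and $\|\bh\|_{C^k}\le C\delta^{4/9}$. On $[0,\tau]$ there is no control, and \eqref{nl} with Proposition \ref{stab} gives $\|\by(\tau)-\tilde\by(\tau)\|_0\le C\|\br_0\|_0^2$. Since $\tilde\by(5\tau)=\bar\by(5\tau)$, Proposition \ref{stab} bounds the final error by $C\delta^{4/3}=C\|\br_0\|_0^{19/15}$. A last increase of $C_k$ absorbs the constants.
\end{proof}

\subsection{The iteration}
\begin{theorem}\label{local}
Let Assumption \ref{assF} hold, let $\bar\by$ be a free trajectory satisfying \eqref{N}, and let $k\ge3$. There are $\delta_0,C>0$ such that, for every $\by_0\in\cH$ with $\|\by_0-\bar\by(0)\|_0\le\delta_0$, there is $\bh\in\cU$ with
\[
\by(T)=\bar\by(T),\qquad\|\bh\|_{C^k}\le C\|\by_0-\bar\by(0)\|_0^{1/3}.
\]
\end{theorem}
\begin{proof}
Use no control until the left end of $I$. The error $\delta_1$ at that time is at most $C\|\by_0-\bar\by(0)\|_0$, because the contraction argument of Theorem \ref{wp} gives locally Lipschitz dependence. Place in $I$ consecutive intervals of lengths $5\tau_j$, where $\tau_j=\tau_1j^{-2}$, accumulating at a time $t_\infty\in I$. If $\delta_1$ is small, then
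\begin{equation}\label{iter}
\delta_1^{(5/4)^{j-1}}\le\exp(-C_k\tau_1^{-8}j^{16})\qquad\text{for all }j\ge1.
\end{equation}
For any larger value of $k$ the same inequality holds for all large $j$. We can thus choose $k_j\ge k$, with $k_j\to\infty$, such that \eqref{iter} holds at the index $j$ with $C_{k_j}$.

Apply Proposition \ref{step} on the $j$th interval with $k_j$. By induction, the error at its left end is at most $\delta_1^{(5/4)^{j-1}}$. The controls tend to zero in every $C^m$ norm. Hence they join into an element of $\cU$ which vanishes for $t\ge t_\infty$ and has $C^k$ norm at most $C\delta_1^{1/3}$. By continuity $\by(t_\infty)=\bar\by(t_\infty)$, and by uniqueness the two solutions agree afterwards.
\end{proof}

\section{Generation of a Drift}
We now show that, as far as the closure of the reachable set is concerned, any drift supported away from the wall $\Gamma_0$ may be used as an additional control. The initial state $\by_0\in\cH$ is fixed.

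Let $H(\cdot,t)$ be the real part of a function holomorphic near $\overline\Omega$, smooth and compactly supported in time. Then
\begin{equation}\label{gauge}
\cS(\Psi+H,\bh)=\cS(\Psi,\bh+\nabla^\perp H|_\Gamma).
\end{equation}
Indeed, $\nabla^\perp H$ is a harmonic gradient and $(\bu\cdot\nabla)\bu=(\curl\bu)\bu^\perp+\frac12\nabla|\bu|^2$. So moving $\nabla^\perp H$ from the drift to the velocity changes only the pressure.

\subsection{Averaging}
In this section an overline on a function of the $2\pi$-periodic variable $\theta$ denotes its mean.

\begin{proposition}\label{avg}
Let $\bW_\eps(\bx,t)$ and $\bV_\eps(\bx,t,\theta)$ be smooth drifts with $\overline{\bV_\eps}=0$. Let $\bX_\eps$ be the primitive of $\bV_\eps$ in $\theta$ with mean zero, and put $\bD_\eps=\frac12\overline{[\bX_\eps,\bV_\eps]}$. Suppose that all data are smooth and supported in a fixed compact subinterval of $(0,T)$, and that as $\eps\to0$
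\[
\|\bW_\eps\|_{C^3}+\|\bV_\eps\|_{C^3}\le M:=\eps^{-1/200},\qquad\bW_\eps+\bD_\eps\to\nabla^\perp\Psi\ \text{ in }C^1,\qquad\bh_\eps\to\bh\ \text{ in }C^4.
\]
Then the final state of \eqref{drift} with drift $\bW_\eps+\eps^{-1/2}\bV_\eps(\bx,t,t/\eps)$ and boundary value $\bh_\eps$ tends to $\cS(\Psi,\bh)$ in $\cH$.
\end{proposition}
\begin{proof}
We drop the index $\eps$ from $\bV,\bX,\bD$. Let $\tilde\by$ be the solution for $(\Psi,\bh)$ plus the Stokes lifting of $\bh_\eps-\bh$, and write the oscillating solution as $\tilde\by+\br$. We start at a positive time before the supports of the data, where $\br=0$. From then on all functions are smooth, and $\tilde\by$ is bounded in $C^1_t(H^3\times H^3)$.

Consider an interval on which $\|\br\|_\cX\le c$, where $c\le1$ is a small constant. By \eqref{nl} and \eqref{B1},
\begin{equation}\label{rt}
\br_t=-\eps^{-1/2}\cB(\bV)(\tilde\by+\br)+\mathbf g,\qquad\|\mathbf g\|_{L^2_t\cV'}\le CM .
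\end{equation}
We claim that on such an interval
\begin{equation}\label{claim}
\eps^{-1/2}\int\langle\cB(\bV)(\tilde\by+\br),\br\rangle\,dt=\int\langle\cB(\bD)(\tilde\by+\br),\br\rangle\,dt+O(M^3\eps^{1/64}).
\end{equation}
The error tends to zero. Granting the claim, the energy identity for $\br$ contains the drifts only through $\bW_\eps+\bD$, and it gives
\[
\tfrac12\|\br(t)\|_0^2+\int_0^t\|\br\|_{1/2}^2\le C\int_0^t\|\br\|_0\|\br\|_{1/2}\big(1+\|\br\|_{1/2}\big)+o(1).
\]
Gronwall's lemma and a continuity argument then show that $\|\br\|_\cX\to0$ on $[0,T]$.

To prove \eqref{claim}, put
\[
q(\br)=\langle\cB(\bV)(\tilde\by+\br),\br\rangle,\qquad G(\br)=\langle\cB(\bX)(\tilde\by+\br),\br\rangle,
\]
so that $\partial_\theta G=q$. The gradient of $G$ is $G'(\br)=\cB(\bX)(\tilde\by+\br)+\cB(\bX)^*\br$. By \eqref{B2},
\begin{equation}\label{grad}
\|G'(\br)\|_a\le CM(1+\|\br\|_{1/2-a}),\qquad a=1/16,
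\end{equation}
and the same bound holds for the gradients of $q$ and $\partial_tG$.

Let $\Pi$ be the spectral projection of $\cA$ on $[0,R]$, where $R=\eps^{-16/17}$. Then $\eps^{-1/2}R^{-1/2-a}=\eps^{1/2}R^{1/2}=\eps^{1/34}$. By \eqref{grad}, replacing $q(\br)$ by $q(\Pi\br)$ changes the left side of \eqref{claim} by $O(M\eps^{1/34})$. Next,
\[
\eps^{-1/2}q(\Pi\br)=\eps^{1/2}\Big(\frac{d}{dt}\big[G(\Pi\br)\big]-(\partial_tG)(\Pi\br)-\langle\Pi G'(\Pi\br),\br_t\rangle\Big).
\]
Insert \eqref{rt} and integrate. The first two terms and the contribution of $\mathbf g$ are $O(M^2\eps^{1/2}R^{1/2})$. Moreover, $\|\Pi G'(\Pi\br)-G'(\br)\|_0\le CMR^{-a}(1+\|\br\|_{1/2})$. Up to an admissible error, the left side of \eqref{claim} therefore equals $\int m(t,t/\eps;\br)\,dt$, where
\[
m(t,\theta;\br)=\langle G'(\br),\cB(\bV)(\tilde\by+\br)\rangle .
\]

By \eqref{B2}, $m$ is a polynomial of degree two on $D(\cA^{1/2-a})$ with coefficients $O(M^2)$. Let $\Pi_1$ be the spectral projection on $[0,\eps^{-1/4}]$. Replacing $\br$ by $\Pi_1\br$ in $\int(m-\overline m)\,dt$ costs $O(M^2\eps^{1/64})$. By \eqref{rt}, $\|\Pi_1\br_t\|_{L^2_t\cV}\le CM\eps^{-3/4}$. One more integration by parts in time thus gives $\int(m-\overline m)(\Pi_1\br)\,dt=O(M^3\eps^{1/4})$.

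It remains to compute $\overline m$. We have
\[
m=\tfrac12\partial_\theta\|\cB(\bX)(\tilde\by+\br)\|_0^2+\langle\br,\cB(\bX)\cB(\bV)(\tilde\by+\br)\rangle,
\]
and Lemma \ref{lemB} gives $\cB(\bX)\cB(\bV)=\frac12\partial_\theta(\cB(\bX)^2)+\frac12\cB([\bX,\bV])$. Hence $\overline m=\langle\br,\cB(\bD)(\tilde\by+\br)\rangle$, which proves \eqref{claim}.
\end{proof}

\subsection{Realization by boundary controls}
\begin{theorem}\label{free}
If $\Psi\in C_c^\infty((\R^2\setminus\Gamma_0)\times(0,T))$ and $\bh\in\cU$, then $\cS(\Psi,\bh)$ belongs to the closure of $\cS(0,\cU)$ in $\cH$.
\end{theorem}
\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $G$ be the component of $\mathbb C\setminus\Gamma_0$ containing $\Omega$. Only the restriction of $\Psi$ to $G$ matters. Call a connected open set $U\subset G$, not contained in $\overline\Omega$, \emph{good} if the conclusion holds for all $\bh\in\cU$ and all $\Psi$ compactly supported in $U\times(0,T)$. A small disc in $G\setminus\overline\Omega$ is good. We prove the following, with an absolute constant $\alpha\in(0,1/2)$:

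\smallskip
\emph{If $U$ is good, contains the closed disc of centre $z_0$ and radius $\rho$, and $D(z_0,3\rho)\subset G$, then $U\cup D(z_0,\rho/\sqrt{1-\alpha})$ is good.}
\smallskip

This suffices. By moving small discs along paths, finitely many such enlargements cover any compact subset of $G$.

\emph{Step 1: polynomial approximation.} Let $\xi=\rho/(z-z_0)$. Write $\Psi=\Psi_U+\Psi_A$, where $\Psi_U$ is supported in $U$ and $\Psi_A$ in the annulus $1-\alpha<|\xi|^2<1$. By continuity of $\cS$ we may truncate the angular Fourier series, and assume
\[
\Psi_A=\re\sum_{l=0}^{l_0}\xi^lf_l(|\xi|^2,t),\qquad f_l\in C_c^\infty((1-\alpha,1)\times(0,T)).
\]
The Bernstein polynomials of $f_l(\cdot,t)$ are
\[
\sum_{i<\alpha n}f_l(1-i/n,t)\binom nir^{n-i}(1-r)^i=\sum_{(1-\alpha)n\le j\le n}c_{lj}(t)r^j .
\]
As $n\to\infty$ they converge to $f_l$ on $[0,1]$ with all derivatives. Therefore
\[
\Psi_n:=\re\sum_{l,j}c_{lj}(t)\,\xi^l|\xi|^{2j}\longrightarrow\Psi_A
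\]
smoothly on $\overline\Omega\cap\{|\xi|\le1\}$. Furthermore,
\[
\sum_j\|c_{lj}\|_{C^5}\le C\sum_{i<\alpha n}\binom ni2^i\le Ce^{\kappa(\alpha)n},\qquad\text{where }\kappa(\alpha)\to0\text{ as }\alpha\to0.
\]

\emph{Step 2: the oscillation.} Number the pairs $(l,j)$ by $\iota=1,2,\dots$. Let $\lambda\in C_c^\infty(0,T)$ equal $1$ on the time support of the $f_l$. Let $p_\iota$ and $q_\iota$ be the primitives in $z$, vanishing at infinity, of $c_{lj}\xi^{j+l}$ and $2\iota\lambda\xi^j$. Set
\[
\Theta=\sum_\iota\big(\re p_\iota\cos\iota\theta+\im q_\iota\sin\iota\theta\big).
\]
We have $[\nabla^\perp f,\nabla^\perp g]=\nabla^\perp\{f,g\}$, and $\{\re p,\im q\}=\re(p'\bar q')$ for holomorphic $p,q$. So the field $\bD$ associated with $\nabla^\perp\Theta$ has the stream function $\sum_\iota\{\re p_\iota,\im q_\iota\}/(2\iota)=\Psi_n$.

Join $z_0$ to a point $z_*\in U\setminus\overline\Omega$ by an arc in $U$. Choose $\chi$ vanishing near this arc and near $\{|z-z_0|\le\rho\}$, with $1-\chi\in C_c^\infty(U)$. Choose $\chi_0$ equal to $1$ near $\Gamma_0$, and vanishing near the arc and on $D(z_0,2\rho)$. For $\bV_\eps=\nabla^\perp(\chi\Theta)$ we get $\bD_\eps=\nabla^\perp(\chi^2\Psi_n+\Upsilon_n)$, with $\Upsilon_n$ supported in $\supp\nabla\chi\subset U$. Put
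\begin{gather*}
\eps=e^{-n/100},\qquad\Theta_\eps=\eps^{-1/2}\Theta(\cdot,t,t/\eps),\qquad\Psi'=\Psi_U+(1-\chi^2)\Psi_A-\Upsilon_n,\\
\bW_\eps=\nabla^\perp\Psi',\qquad\bh_\eps=\bh-\nabla^\perp(\chi_0\Theta_\eps)|_\Gamma .
\end{gather*}
Then $\bW_\eps+\bD_\eps\to\nabla^\perp\Psi$. Since $|\xi|\le1$ on $\supp\chi$ and $|\xi|\le\frac12$ on $\supp\chi_0$,
\[
\|\bW_\eps\|_{C^3}+\|\bV_\eps\|_{C^3}\le Cn^Ce^{2\kappa(\alpha)n},\qquad\|\bh_\eps-\bh\|_{C^4}\le Cn^C\eps^{-9/2}e^{\kappa(\alpha)n}2^{-n/2}.
\]
Fix $\alpha$ with $\kappa(\alpha)<10^{-5}$. Proposition \ref{avg} applies, and $\cS(\Psi'+\chi\Theta_\eps,\bh_\eps)\to\cS(\Psi,\bh)$.

\emph{Step 3: moving the pole.} Fix $n$. Apply Runge's theorem to the finitely many powers of $\xi$ in $\Theta_\eps$. This gives functions $H_m$, real parts of rational functions with their only pole at $z_*$, which converge smoothly to $\Theta_\eps$ away from the arc. By \eqref{gauge},
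\[
\cS\big(\Psi'+\chi H_m,\ \bh-\nabla^\perp(\chi_0H_m)\big)=\cS\big(\Psi'+(\chi-1)H_m,\ \bh+\nabla^\perp((1-\chi_0)H_m)\big).
\]
On the right, the boundary value belongs to $\cU$, and the stream function agrees on $\overline\Omega$ with a smooth function compactly supported in $U$. Since $U$ is good, this state lies in the closure of $\cS(0,\cU)$. As $m\to\infty$, the left side tends to $\cS(\Psi'+\chi\Theta_\eps,\bh_\eps)$. Letting $n\to\infty$ completes the proof.
\end{proof}

\section{Global Exact Controllability}
\begin{definition}
For $\by,\by'\in\cH$ we write $\by\leadsto\by'$ if, for every $\eps>0$, a control of the class $\cU$ on some interval of length less than $\eps$ steers $\by$ to within $\eps$ of $\by'$. A state $(\bu,\varphi)$ is \emph{regular} if $\bu\in\Gd\cap H^1$ and $\varphi\in C^\infty(\overline\Omega)$ satisfies the Neumann conditions.
\end{definition}
The relation $\leadsto$ is closed in $\by'$, and it is transitive by continuous dependence. By Theorem \ref{free}, we may use drifts to establish it.

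\subsection{Fast transport and smoothing}
Where a drift enters $\Omega$, the $L^2$ estimate for $\varphi$ has a boundary term of the wrong sign. The next lemma overcomes this for drifts that are normal to $\Gamma$. For a field on $\R^2$, $\PP$ acts on its restriction to $\Omega$.

\begin{lemma}\label{move}
Let $\Psi\in C_c^\infty(\R^2\setminus\Gamma_0)$ satisfy $\partial_\bn\Psi=0$ on $\Gamma$, and let $\Phi_s$ be the flow of $\bW=\nabla^\perp\Psi$. For $\ba\in L^2(\R^2;\R^2)$ and $g\in C^\infty(\R^2)$, put
\[
\ba_s=(D\Phi_{-s})^T\,\ba\circ\Phi_{-s},\qquad g_s=g\circ\Phi_{-s}.
\]
If $g_s$ satisfies the Neumann conditions for $0\le s\le1$, then $(\PP\ba,g)\leadsto(\PP\ba_1,g_1)$.
\end{lemma}
\begin{proof}
Let $\lambda$ increase smoothly from $0$ to $1$ on $[0,1]$ and be constant near both ends. On $[0,\eps]$ put $s=\lambda(t/\eps)$ and use the drift $\eps^{-1}\lambda'(t/\eps)\bW$. Let $\rho=\varphi-g_s$. We argue on an interval where $\|\rho\|_{H^{5/2}}\le1$.

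\emph{The velocity.} Given $\eta\in(0,1)$, choose a smooth $\ba'$ with $\|\ba'-\ba\|_{L^2}\le\eta$. The field $\PP\ba'_s=\nabla^\perp\sigma$ satisfies $\partial_s\nabla^\perp\sigma+\PP(\Delta\sigma\,\bW^\perp)=0$. Let
\[
\bb=\nabla^\perp\big(\chi(\bx,t/\eps)\,\theta(d/\ell)\,(\sigma-\sigma|_\Gamma)\big).
\]
Here $\theta$ is a cutoff equal to $1$ near $0$. The function $\chi$ equals $1$ near $\Gamma_0$ and near both end times, and vanishes near $\supp\Psi\times\supp\lambda'$. For small $\ell$, independent of $\eps$, we have $\|\bb\|+\eps\|\bb_t\|\le\eta$.

As control we take the trace of $\nabla^\perp\sigma-\bb$. It equals $(1-\chi)\nabla^\perp\sigma$, so it is tangential and of the class $\cU$. The drift vanishes on $\supp\bb$, and $\Delta\varphi\nabla\varphi$ is bounded in $L^2$. Hence $\bv=\bu-\nabla^\perp\sigma+\bb$ satisfies
\[
\frac d{dt}\|\bv\|^2\le\frac C\eps(\|\bv\|^2+\eta^2)+C_\eta(1+\|\bv\|^2).
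\]
For small $\eps$ this gives $\|\bv\|^2\le C\eta^2+C_\eta\eps$. In particular $\|\bu\|$ is bounded.

\emph{The concentration.} With $Z=\bW\cdot\nabla$ we have
\[
\rho_t+\eps^{-1}\lambda'Z\rho+\Delta^2\rho=f,\qquad\rho(0)=0,
\]
where $f=\Delta F'(\varphi)-\bu\cdot\nabla\varphi-\Delta^2g_s$ is bounded in $L^2$. Put $\psi=Z\rho$ and $w=\Delta\rho$. Since $\bW$ is normal on $\Gamma$, the Neumann conditions give $\psi=Zw=0$ there. Applying $Z$ to the equation and testing with $\psi$, we find
\[
\tfrac12\frac d{dt}\|\psi\|^2+(Z\Delta w,\psi)=-(f,Z\psi).
\]
Let $S=\nabla\bW+\nabla\bW^T$, so that $\Delta Z-Z\Delta=\dv(S\nabla\,\cdot\,)$. Then $Zw=\Delta\psi-\dv(S\nabla\rho)$, and
\[
(Z\Delta w,\psi)=(Zw,\Delta\psi)-(w,\dv(S\nabla\psi))+\int_\Gamma w\,(S\bn\cdot\bn)\,\partial_\bn\psi .
\]
As $\bW$ is solenoidal and normal on $\Gamma$, we have $S\bn\cdot\bn=-2\varkappa\,\bW\cdot\bn$, where $\varkappa$ is the curvature. After extending $\varkappa\bn$ smoothly, the boundary integral therefore equals $-2\int_\Omega Z(w\,\varkappa\bn\cdot\nabla\psi)$. It is bounded by $C\|Zw\|\|\nabla\psi\|+C\|w\|\|\Delta\psi\|$. Since $\|\nabla\psi\|\le C\|\rho\|_{H^2}$, we obtain
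\[
(Z\Delta w,\psi)\ge\tfrac12\|\Delta\psi\|^2-C\|\rho\|_{H^2}^2.
\]
From $\|\nabla\psi\|^2\le\|\psi\|\|\Delta\psi\|$ we get
\[
|(f,Z\psi)|\le\tfrac14\|\Delta\psi\|^2+\eps^{-1}\|\psi\|^2+C\eps^{1/2}.
\]
The equation for $\rho$ also gives
\[
\tfrac12\frac d{dt}\|\rho\|^2+\|\Delta\rho\|^2\le C\eps^{-1}(\|\rho\|^2+\|\psi\|^2)+C\eps .
\]
For a large constant $C_1$, the quantity $E=C_1\|\rho\|^2+\|\psi\|^2$ thus satisfies $E'\le C\eps^{-1}E+C\eps^{1/2}$. Hence $\|\psi\|\le C\eps^{3/4}$, and so $\|\rho_t+\Delta^2\rho\|\le C\eps^{-1/4}$. Duhamel's formula yields
\[
\|\rho\|_{H^{5/2}}\le C\eps^{3/8}\eps^{-1/4}=C\eps^{1/8}.
\]
For small $\eps$ the estimates therefore hold on all of $[0,\eps]$. Let $\eps\to0$, and then $\eta\to0$.
\end{proof}

We write $e^{-t\Delta^2}$ for the semigroup with the Neumann conditions. By the Gaussian bounds, the Neumann heat semigroup is holomorphic of angle $\pi/2$ on $L^1$ \cite{Ouh}. A Dunford integral and duality then show that $e^{-t\Delta^2}$ is bounded on $L^\infty$, uniformly for small $t$.

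\begin{lemma}\label{weak}
{\rm(i)} For each $R$ there are $C,t_0>0$ such that the free trajectory from a regular state with $\|\bu_0\|+\|\varphi_0\|_{L^\infty}\le R$ satisfies, for $0<t\le t_0$,
\[
\|\varphi(t)-e^{-t\Delta^2}\varphi_0\|_{H^{5/4}}\le Ct^{3/16},\qquad\|\Delta\varphi\nabla\varphi\|\le Ct^{-7/8}.
\]
{\rm(ii)} Suppose that $\by\leadsto(\bu_k,\varphi_k)$, where these states are regular, $\bu_k\to\bu$ in $L^2$, and $\varphi_k$ is bounded in $L^\infty$ and converges weakly in $L^2$ to $g\in H^1$. Then $\by\leadsto(\bu,g)$.
\end{lemma}
\begin{proof}
(i) Argue as long as $\|\bu\|\le R+1$ and $\|\varphi-e^{-t\Delta^2}\varphi_0\|_{L^\infty}\le1$. The source $\Delta F'(\varphi)-\dv(\bu\varphi)$ is bounded in $D(\Lambda)'$, so Duhamel's formula gives the first estimate. Hence $\|\varphi\|_{H^1}\le Ct^{-1/4}$, and the source is $O(t^{-1/4})$ in $(H^1)'$. Duhamel's formula now gives $\|\varphi\|_{H^2}\le Ct^{-1/2}$ and $\|\varphi\|_{H^{5/2}}\le Ct^{-5/8}$. Consequently
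\[
\|\Delta\varphi\nabla\varphi\|\le C\|\varphi\|_{H^{5/2}}\|\varphi\|_{L^\infty}^{1/2}\|\varphi\|_{H^2}^{1/2}\le Ct^{-7/8},\qquad\|\bu(t)\|\le\|\bu_0\|+Ct^{1/8}.
\]
Since $H^{5/4}\subset L^\infty$, the continuity argument closes for small $t_0$.

(ii) Let the $k$th state evolve freely for a time $t_k$, where $t_k\to0$ so slowly that $e^{-t_k\Delta^2}\varphi_k\to g$ in $H^1$. By (i), the resulting concentrations tend to $g$ in $H^1$. By the equation, the resulting velocities tend weakly to $\bu$. Their norms are at most $\|\bu_k\|+Ct_k^{1/8}$, so they converge strongly.
\end{proof}

\subsection{Approximate steering}
For $f\in L^2(\Omega)$ of mean zero, choose $\bb\in H^1_0$ with $\curl\bb=f$ and put $\cK f=\PP\bb\in\Gd\cap H^1$. We have $(\cK f,\nabla^\perp\sigma)=-(f,\sigma)$ for $\nabla^\perp\sigma\in\Gd$. So $\cK$ is well defined, $\curl\cK f=f$, and $\|\cK f\|\le C\|f\|_{(H^1)'}$.

Let $\mathfrak G$ be the group generated by the flows of $\nabla^\perp\Psi$ with $\Psi\in C_c^\infty(\Omega)$. For a regular state with vorticity $\omega$, Lemma \ref{move} gives
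\[
(\bu,\varphi)\leadsto\big(\bu+\cK(\omega\circ\Phi-\omega),\ \varphi\circ\Phi\big),\qquad\Phi\in\mathfrak G.
\]
By a \emph{rearrangement} we mean a measure preserving bijection of $\Omega$ modulo null sets. We recall two classical facts.

\smallskip
(a) \emph{Every rearrangement is a limit in measure of elements of $\mathfrak G$} (compare \cite{BG}). Indeed, it is a limit of permutations of small grid squares, and these are products of transpositions of adjacent squares. A transposition is a product of three half-turns of rectangles. A half-turn is approximated by the flow, over half a period, of the square of a smoothed gauge function of the rectangle, cut off near the centre and the edge.

(b) \emph{Let $f\in L^\infty$ and $0<|E|<|\Omega|$. If $g$ has the same mean as $f$ and takes its values between the means $f_E$ and $f_{\Omega\setminus E}$, then $f\circ T_k\rightharpoonup g$ for suitable rearrangements $T_k$.} Indeed, write $g=\theta f_E+(1-\theta)f_{\Omega\setminus E}$ with $0\le\theta\le1$ and $\int\theta=|E|$. Cut $\Omega$ into small cells $C_i$. By Lyapunov's convexity theorem, $E$ can be cut into pieces of measures $\int_{C_i}\theta$ on which $f$ has mean $f_E$. Do the same for $\Omega\setminus E$ with $1-\theta$. If $T$ maps each $C_i$ onto the union of its two pieces, then $\int_{C_i}f\circ T=\int_{C_i}g$.
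\smallskip

Fact (a) and Lemma \ref{weak}(ii) give the following principle.

\smallskip
$(\ast)$ \emph{Let $\by\leadsto(\bu_k,g_k)$, where these states are regular with vorticities $\omega_k$ and the $g_k$ are uniformly bounded. Suppose that rearrangements $T_k$ satisfy $g_k\circ T_k\rightharpoonup g\in H^1$ and $\bu_k+\cK(\omega_k\circ T_k-\omega_k)\to\bu$ in $L^2$. Then $\by\leadsto(\bu,g)$.}

\begin{theorem}\label{approx}
Let Assumption \ref{assF} hold. If $\by$ is a regular state with nonconstant concentration, then $\by\leadsto\by'$ for every $\by'\in\cH$.
\end{theorem}
\begin{proof}
Let $\cD$ be the set of smooth functions on $\overline\Omega$ that satisfy the Neumann conditions and are constant near some point of $\Gamma'$. It is dense in $H^1$. Let $\cD[a,b]$ consist of its elements with values in $[a,b]$.

\emph{Step 1: if $g\in\cD$ and $(\bu,g)$ is regular, then $(\bu,g)\leadsto(\bu',g)$ for all $\bu'\in\Gd$.}
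Extend $g$ so that it is constant in a small disc centred on $\Gamma'$. Choose $\Psi=\Psi_0(x)\theta(d)$ supported in that disc, with $\theta=1$ near $0$, such that $\Phi_1$ carries some disc $D\Subset\Omega$ outside $\overline\Omega$. This flow does not change $g$.

Let $\ba$ extend $\bu$, and let $\bb\in H^1_0(D)$. Then $(\ba+\bb)_1=\ba_1$ in $\Omega$. Apply Lemma \ref{move} to $\Psi$ and $\ba$, and then to $-\Psi$ and $(\ba+\bb)_1$. It follows that
\begin{equation}\label{inject}
(\bu,g)\leadsto(\bu+\cK f,g)\quad\text{for all }f\in L^2\text{ of mean zero vanishing outside }D.
\end{equation}

Now let $\bw\in C_c^\infty(\Omega)$ be solenoidal and put $f=\curl\bw$, so that $\cK f=\bw$. Take discs $D_k\subset D$ with $|D_k|\to0$, and sets $E_k\subset\Omega\setminus D_k$ with $|E_k|=|D_k|$. If $E_k$ is spread evenly and finely enough over $\Omega\setminus D_k$, then
\[
f_k=\frac{|\Omega\setminus D_k|}{|D_k|}\,\mathbf 1_{E_k}(f-f_{E_k})\longrightarrow f\quad\text{in }(H^1)'.
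\]
Let $T_k$ be a measure preserving involution that exchanges $D_k$ and $E_k$ and fixes the other points. By \eqref{inject} we reach $(\bu_k,g)$ with $\bu_k=\bu+\cK(f_k\circ T_k)$. We have $g\circ T_k\to g$ in $L^2$ and, with $\omega=\curl\bu$,
\[
\bu_k+\cK(\omega_k\circ T_k-\omega_k)=\bu+\cK(f_k+\omega\circ T_k-\omega)\longrightarrow\bu+\bw.
\]
Principle $(\ast)$ and density complete this step.

\emph{Step 2: if $(\bu,\varphi)$ is regular, $\varphi$ has mean $m$ and $m<b<\max\varphi$, then $(\bu,\varphi)\leadsto(0,g)$ for all $g\in\cD[m,b]$.}
Let $b'>b$ and $a'<m$ be the means of $\varphi$ on $\{\varphi>b\}$ and on its complement. Let $J$ be the set of $m'\in(a',b')$ such that $(\bu,\varphi)\leadsto(0,g)$ for all $g\in\cD[a',b']$ of mean $m'$. It suffices to prove $J=(a',b')$.

First, $m\in J$. Indeed, take $T_k$ from fact (b). Along a subsequence $\omega\circ T_k$ converges weakly in $L^2$, hence strongly in $(H^1)'$. By $(\ast)$ we reach $(\bu'',g)$ for some $\bu''\in\Gd\cap H^1$, and Step 1 removes the velocity.

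Next fix a compact interval $J_0\subset(a',b')$. Take two small disjoint coordinate rectangles $R_\pm$, centred on one arc of $\Gamma'$. Let $\Psi=\Psi_0(x)\theta(d)$, where $\Psi_0$ rises from $0$ to $1$ inside $R_+$ and returns to $0$ inside $R_-$.

Let $m'\in J\cap J_0$. If the rectangles are small enough, depending only on $J_0$, there are $g_k\in\cD[a',b']$ of mean $m'$ that equal $b'$ on $R_+$ and $a'$ on $R_-$ and converge in $L^2$ to a function with values in $\{a',b'\}$. (Take them independent of $d$ near $\Gamma$, and extend them by the same constants to the exterior halves of $R_\pm$.) There is $s_0>0$, independent of $k$ and $m'$, such that $g_k\circ\Phi_{-s}=g_k$ near $\Gamma$ for $|s|\le s_0$, and only points of $R_\pm$ cross $\Gamma$. By Lemma \ref{move} we reach $(0,g_k\circ\Phi_{-s})$.

The flux through each rectangle is one. So, up to the sign of $s$, these functions converge in $L^2$ to a function with values in $\{a',b'\}$ and mean $m'+s(b'-a')/|\Omega|$. By fact (b) and $(\ast)$, this mean belongs to $J$. The admissible step is uniform on $J_0$, and therefore $J=(a',b')$.

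The symmetric statement, with $\min\varphi<b<m$ and $\cD[b,m]$, is proved in the same way.

\emph{Step 3: enlarging the range.} Call an interval $[a,b]$, $a<b$, attainable if $\by\leadsto(0,g)$ for all $g\in\cD[a,b]$. By Step 2, some interval is attainable.

Choose $G\in C_c^\infty(\R^2)$ with $0\le G\le1$ and $G=1-|\bx|^4$ near $0$. Let $G(t)$ solve $G_t+\Delta^2G=0$ in the plane. Since $G_t=64$ at $\bx=0$, $t=0$, there are $t_1,\kappa>0$ such that $G(t_1)$ takes the value $1+2\kappa$ at the origin.

Let $[a,b]$ be attainable and let $\bx_1\in\Omega$. For small $\ell$, the function
\[
g_\ell=a+(b-a)\,G\big((\bx-\bx_1)/\ell\big)
\]
belongs to $\cD[a,b]$. Let $(0,g_\ell)$ evolve freely for the time $t_1\ell^4$, and call the resulting regular state $\by_\ell$. The functions $G(t)$, $t\le t_1$, are bounded in the Schwartz class. Cutting off the rescaled solution near $\Gamma$ therefore shows that it agrees with $e^{-t\Delta^2}g_\ell$ up to $o(1)$ in $L^\infty$ as $\ell\to0$. By Lemma \ref{weak}(i), for small $\ell$ the concentration of $\by_\ell$ has a maximum greater than
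\[
b_1=b+\kappa(b-a).
\]
Its mean tends to $a$. Step 2 gives $\by_\ell\leadsto(0,g)$ for all small $\ell$, whenever $g\in\cD[a,b_1]$ and $\min g>a$. The elapsed time $t_1\ell^4$ tends to zero and $\leadsto$ is closed, so $[a,b_1]$ is attainable.

Symmetrically, $[a-\kappa(b-a),b]$ is attainable. By iteration, $\by\leadsto(0,g)$ for every $g\in\cD$. Step 1 and density complete the proof.
\end{proof}

\subsection{The main theorem}
\begin{theorem}[Global exact controllability]\label{main}
Let $\Omega\subset\R^2$ be a smooth bounded connected domain, let $\Gamma'\subset\Gamma$ be nonempty and open, let $T>0$, and let $F$ satisfy Assumption \ref{assF}. Let $(\bu_0,\varphi_0)\in\Gd\times H^1$ with $\varphi_0$ not constant. Let $(\bar\bu,\bar\varphi)$ be a free trajectory, with initial value in $\Gd\times H^1$, that satisfies \eqref{N}. Then there is $\bh\in C_c^\infty(\Gamma'\times(0,T);\R^2)$ of zero flux such that the solution of \eqref{chns} satisfies
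\[
\bu(T)=\bar\bu(T),\qquad\varphi(T)=\bar\varphi(T).
\]
\end{theorem}
\begin{proof}
By continuity of the trace, we may assume that \eqref{N} holds with $t_*\in(0,T)$. Let the system evolve freely up to a time $t_1\in(0,t_*)$, so small that $\varphi(t_1)$ is not constant. The state $\by(t_1)$ is regular. Fix $t_2\in(t_1,t_*)$, and let $\delta_0$ be given by Theorem \ref{local} on $[t_2,T]$.

By Theorem \ref{approx}, $\by(t_1)\leadsto\bar\by(t_1)$. Since $\bar\by$ is continuous, we can make $\|\by(t)-\bar\by(t)\|_0$ arbitrarily small at some time $t\in(t_1,t_2)$. By Proposition \ref{stab}, free evolution then gives $\|\by(t_2)-\bar\by(t_2)\|_0\le\delta_0$. Theorem \ref{local} finishes the proof.
\end{proof}

\begin{remark}\label{sharp}
If $\varphi_0$ is constant, uniqueness shows that $\varphi\equiv\varphi_0$ for every control. Conversely, suppose that $\varphi(T)$ is a constant $c$. On each interval $[t_1,T]$ with $t_1>0$, the function $\rho=\varphi-c$ satisfies $\|\rho_t+\Delta^2\rho\|\le C\|\rho\|_{H^2}$. Backward uniqueness \cite{BT} gives $\rho=0$, and so $\varphi_0=c$. Thus a constant concentration can be neither left nor reached.
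\end{remark}

\begin{remark}
In \cite{BBD} the boundary value is $M\bh$, where the operator $M$ is built from a cutoff equal to $1$ on an open set $\Gamma''\subset\Gamma'$. A field of zero flux supported in $\Gamma''$ is fixed by $M$. So Theorem \ref{main}, applied with $\Gamma''$ in place of $\Gamma'$, covers that formulation. For the targets considered here, both terminal terms of the cost functional of \cite{BBD} can be made zero, provided that the bound on the admissible controls is large enough.
\end{remark}

Finally, we state the consequence for phase separated equilibria, which may be unstable.

\begin{corollary}
Let Assumption \ref{assF} hold. Let $\bar\varphi\in C^\infty(\overline\Omega)$ be such that $-\Delta\bar\varphi+F'(\bar\varphi)$ is constant, $\partial_\bn\bar\varphi=0$, and $\bar\varphi$ is not locally constant on $\Gamma'$. For every $T>0$ and every $(\bu_0,\varphi_0)\in\Gd\times H^1$ with $\varphi_0$ nonconstant, whatever its mass, there is $\bh\in\cU$ such that the solution, continued without control, equals $(0,\bar\varphi)$ for all $t\ge T$.
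\end{corollary}

\begin{thebibliography}{99}
\bibitem{ABGT} F. Ammar-Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa, Recent results on the controllability of linear coupled parabolic problems: a survey, \emph{Math. Control Relat. Fields} 1 (2011), 267--306.
\bibitem{BBD0} M. Bag, T. Biswas and S. Dharmatti, On Cahn--Hilliard--Navier--Stokes equations with nonhomogeneous boundary, arXiv:2206.15040.
\bibitem{BBD} M. Bag, T. Biswas and S. Dharmatti, Optimal boundary control for the Cahn--Hilliard--Navier--Stokes equations, arXiv:2305.02501.
\bibitem{BDMM} M. Bag, S. Dharmatti, S. Majumdar and D. Mitra, Local controllability of the Cahn--Hilliard--Burgers' equation around certain steady states, arXiv:2601.22611.
\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.} 50 (1973), 10--25.
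\bibitem{Boyer} F. Boyer, Mathematical study of multi-phase flow under shear through order parameter formulation, \emph{Asymptot. Anal.} 20 (1999), 175--212.
\bibitem{BG} Y. Brenier and W. Gangbo, $L^p$ approximation of maps by diffeomorphisms, \emph{Calc. Var. Partial Differential Equations} 16 (2003), 147--164.
\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.
\bibitem{CL} A. D. D. Craik and S. Leibovich, A rational model for Langmuir circulations, \emph{J. Fluid Mech.} 73 (1976), 401--426.
\bibitem{Back} \emph{Fredholm backstepping for the linearized Cahn--Hilliard--Navier--Stokes channel}, preprint, arXiv:2612.07808.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GG} C. G. Gal and M. Grasselli, Asymptotic behavior of a Cahn--Hilliard--Navier--Stokes system in 2D, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 27 (2010), 401--436.
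\bibitem{GH} O. Glass and T. Horsin, Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches, \emph{J. Math. Pures Appl.} 93 (2010), 61--90.
\bibitem{GPV} M. E. Gurtin, D. Polignone and J. Vi\~nals, Two-phase binary fluids and immiscible fluids described by an order parameter, \emph{Math. Models Methods Appl. Sci.} 6 (1996), 815--831.
\bibitem{HMT} V. Hern\'andez-Santamar\'ia, S. Majumdar and L. de Teresa, Global controllability of the Cahn--Hilliard equation, arXiv:2512.12562.
\bibitem{HMW} V. Hern\'andez-Santamar\'ia, S. Majumdar and Y. Wu-Zhang, Global strong solutions of the three-dimensional Cahn--Hilliard--Navier--Stokes system via finite-dimensional scalar forcing, arXiv:2610.40898.
\bibitem{HW} M. Hinterm\"uller and D. Wegner, Optimal control of a semidiscrete Cahn--Hilliard--Navier--Stokes system, \emph{SIAM J. Control Optim.} 52 (2014), 747--772.
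\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang and Y. Zhuo, Global controllability of the Navier--Stokes equations with a scalar control, arXiv:2612.48905.
\bibitem{HLZ} F. Huang, Z. Liu and Y. Zhuo, Global controllability of the Navier--Stokes equations with no-slip walls, arXiv:2612.21185.
\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang and P. Zhang, Small time global controllability of Navier--Stokes equations, arXiv:2612.24492.
\bibitem{Ouh} E. M. Ouhabaz, Gaussian estimates and holomorphy of semigroups, \emph{Proc. Amer. Math. Soc.} 123 (1995), 1465--1474.
\end{thebibliography}

\end{document}
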